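\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ss}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dfc}{def}

\title{Sharp Worst-case Delay Laws for Flows in a\\ Heavily Loaded Packet-switched Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a product-form network, a flow that crosses $H$ links, each loaded to $1-\eps$, has a delay of order $H/\eps$. This is also the benchmark attained by existing schemes for joint congestion control and scheduling. We determine, up to universal constants, how far it can be lowered in heavy traffic, in the worst case over networks. Flows arrive as Poisson processes, and the controller is centralized and knows the traffic statistics.

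In a joint flow- and packet-level model, with flow sizes of finite variance that are seen on arrival, every fixed wired network admits mean packet delay $O(s\sqrt H/\eps)$ as $\eps\to0$. Here $H$ is the average number of bottlenecks on a route and $s$ is the largest size-biased mean flow size. A corresponding bound holds under general scheduling constraints. On some networks no policy does better, even with knowledge of the future. In the flow-level model, with at most $H$ links per route and at most $\Delta\ge H$ routes per link, we construct an insensitive allocation with slowdown $O(\min\{H,\sqrt{H\log(2\Delta/H)}\}/\eps)$ at every load. This order is optimal among insensitive allocations, in the worst case as $\eps\to0$.

\medskip\noindent\textbf{Keywords:} flow-level model, packet-level model, heavy traffic, insensitivity, discrepancy.
\end{abstract}

\section{Introduction}

Delay in a data network is studied with two kinds of models. A \emph{flow-level} model divides bandwidth among the transfers in progress. A \emph{packet-level} model decides which queues transmit in each time slot. Moallemi and Shah \cite{MS} joined the two, and asked how a given control policy compares with the best of all policies when the network is critically loaded. Their answer concerns a fluid model, and involves a constant that depends on the network. To pose the question for the stochastic system, one must first know how small the delay can be.

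The usual benchmark is additive. In a product-form network, each link with load $1-\eps$ contributes a delay of order $1/\eps$, so a route through $H$ such links costs $H/\eps$. Proportional fairness behaves in the same way in heavy traffic. A single link, on the other hand, only forces a delay of order $1/\eps$.

This paper finds the correct worst-case order between these two. Throughout, flows arrive as Poisson processes, and policies may be centralized and may depend on the traffic statistics. The contributions are as follows:

\begin{enumerate}
\item For every fixed wired network, we construct policies whose mean packet delay, as $\eps\to0$, is at most $Cs\sqrt H/\eps$ (Theorem~\ref{thm:upper}). Here $C$ is universal, $H$ is the load-weighted average number of bottlenecks on a route, and $s$ is the largest size-biased mean flow size. Sizes must have finite variance and be seen on arrival. The theorem also covers general scheduling constraints, and the packet queues stay bounded as $\eps\to0$.

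\item We give networks on which every policy has heavy-traffic delay at least $cs\sqrt H/\eps$, even if it knows all future arrivals (Theorem~\ref{thm:lower}).

\item We determine what \emph{insensitive} flow-level allocations can achieve. Suppose that a route has at most $H$ links and a link carries at most $\Delta\ge H$ routes. At every load, there is an insensitive allocation under which each flow type has slowdown at most
\[
\frac C\eps\,\min\Big\{H,\ \sqrt{H\log(2\Delta/H)}\Big\}
\]
(Theorem~\ref{thm:ins}). For all such $H$ and $\Delta$, there is a network on which no insensitive allocation improves this order in heavy traffic (Theorem~\ref{thm:inslow}).
\end{enumerate}

The square root has a simple origin. The product-form delay is a sum of $H$ independent link prices. It has mean $H/\eps$ but fluctuates by only $\sqrt H/\eps$, so most of it is a standing queue that one would like to subtract. Subtracting all but $C\sqrt H/\eps$ makes a constant fraction of the delays negative. Correcting these overloads some links, and correcting those makes further delays negative. A margin large enough to make such events negligible costs a factor $\sqrt{\log H}$. Our main technical result, Theorem~\ref{thm:core}, shows that the two corrections can be alternated at a summable cost, so that no logarithm is lost.

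Section~\ref{sec:model} gives the model, and Section~\ref{sec:policy} the rate allocation and scheduling rules. The rate allocation is specified by a probability law, which is constructed in Section~\ref{sec:regular}. Section~\ref{sec:ins} treats insensitive allocations, and Section~\ref{sec:critical} treats arbitrary policies under critical loading. Section~\ref{sec:disc} discusses open questions.

\subsection{Literature Review}

Flow-level models with random arrivals go back to Massouli\'e and Roberts \cite{MR}. Bonald and Prouti\`ere \cite{BP} characterized the insensitive allocations; see also Zachary \cite{Z}. One of these, the store-and-forward allocation, has the additive delay described above, and Harrison et al.\ \cite{HMSY} proposed its performance as a baseline. Under proportional fairness, a network with $L$ linearly independent bottlenecks holds about $L/\eps$ flows in heavy traffic \cite{KKLW,WMSY}, which again gives an average delay linear in $H$. Walton \cite{W} showed that proportional fairness is the only possible limit of insensitive, maximally stable allocations. Our allocations are tuned to the load, and are not required to be maximally stable.

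At the packet level, Shah, Walton and Zhong \cite{SWZ} attain the baseline in single-hop switched networks by emulation. The closest work to ours is that of Shah and Xie \cite{SX}, which continues \cite{MS}. For acyclic wired networks, it gives a joint policy with flow delay of order $\text{hops}\times\text{size}/\eps$. That guarantee holds for each flow type at every load. Theorem~\ref{thm:ins} improves its dependence on the number of hops, in the same sense, in the flow-level model. In the joint model, our improvement concerns the heavy-traffic average.

Several ideas are borrowed. The subtraction of a standing backlog appears in Huang and Neely \cite{HN}. The order in Theorem~\ref{thm:ins} is that of Spencer's discrepancy theorem \cite{Sp}, and Theorem~\ref{thm:lower} is in the spirit of determinant and volume lower bounds \cite{LSV,HT}. Repeated truncation is used to compute Kashin representations \cite{LV}. Our regularity condition is a one-sided form of the condition defining differential privacy, where sparse corrections have also been used to remove logarithms \cite{SU,GKM}. Lemma~\ref{lem:repair} uses the contraction principle of Crandall and Tartar \cite{CT}. It was suggested by our recollection of recent work on the Koml\'os problem, by Guo, Fang and Lu and by Karingula and Lovett, in which a density is modified along one direction without increasing its variation in others. No result of that work is used.

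\section{Network Model}\label{sec:model}

The model is that of \cite{MS} with two changes. Flow sizes need not be geometric, and the controller chooses the times at which packets are injected, where \cite{MS} uses a Poisson clock of controlled rate. The symbols $c,C,C_1,C_2$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm.

\subsection{Network Structure}

There is a finite set $\mathcal E$ of queues and a finite set $\F$ of flow types. A packet leaving a queue moves to a fixed next queue or is delivered, and this routing is acyclic. Each type has an ingress queue, which determines its route. Set $\Xi_{ef}=1$ if type $f$ passes through queue $e$, and $\Xi_{ef}=0$ otherwise.

The sets of queues that may transmit together form a family $\Ss\subset\{0,1\}^{\mathcal E}$. It is closed under taking subsets, and every queue belongs to some member. The \emph{capacity region} is
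\[
\Cs=\{x\in\R_+^\F:\ \Xi x\in\operatorname{conv}\Ss\}=\{x\in\R_+^\F:\ Bx\le\1\},
\]
for a non-negative matrix $B$ without zero rows. We fix such a $B$ and call its rows \emph{resources}. In a \emph{wired} network, each link has a queue for every type that uses it, and transmits one packet per slot. Then $B$ is the link-route incidence matrix.

\subsection{Dynamics: Flow-Level}

Flows of type $f$ arrive as a Poisson process of rate $\nu_f>0$. Their sizes, in packets, are independent copies of a positive integer variable $S_f$ with finite mean. Different types are independent. The offered load is $\rho_f=\nu_f\E S_f$. A \emph{flow-level policy} drains the data that has arrived at rates $x(t)\in\Cs$, without knowledge of the future.

An \emph{allocation} is a policy in which $x=x(n)$ depends only on the vector $n$ of flow counts, and flows of the same type share their rate equally. Let $\1_f$ denote the $f$th unit vector.

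\begin{definition}[\textbf{Insensitive Allocation}]
An allocation is insensitive if $x_f(n)=\Phi(n-\1_f)/\Phi(n)$ for a function $\Phi$ that is positive on $\mathbb Z_+^\F$ and zero elsewhere.
\end{definition}

This balance condition characterizes the allocations whose stationary flow counts depend on the size distributions only through their means \cite{BP,Z}. The stationary law of $n$ is proportional to $\Phi(n)\prod_f\rho_f^{n_f}$, when this is summable. The mean completion time of a type $f$ flow, given its size, is that size times $\E n_f/\rho_f$. We call $\E n_f/\rho_f$ the \emph{slowdown} of type $f$. It is infinite if there is no stationary law.

\subsection{Dynamics: Packet-Level}

In the joint model, the packets of a flow wait at the source until the policy injects them. At each integer time, the policy selects a member of $\Ss$, and each selected non-empty queue transmits one packet. The system starts empty. Let $\mathsf c(t)$ be the number of undelivered packets at time $t$, including those at the sources. The cost of a policy is
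\[
J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\,\mathsf c(t).
\]
This is the counterpart of the linear cost in \cite{MS}. In view of Little's law, we call $J$ divided by the total load the \emph{mean packet delay}.

\section{Control Policy}\label{sec:policy}

\subsection{Control: Rate Allocation}

We specify an allocation through a random vector $d$, whose mean will be the vector of slowdowns.

\begin{definition}[\textbf{Regular Law}]
A probability law $\pi$ on $\R^\F$ is $K$-regular along a vector $v$ if $\pi(E+tv)\ge e^{-Kt}\pi(E)$ for all Borel sets $E$ and all $t\ge0$.
\end{definition}

\begin{lemma}\label{lem:alloc}
Let $A$ be a non-negative matrix and $\lambda$ a positive vector. Suppose that $d>0$ almost surely, and that its law is $K$-regular along every row of $A$. Define
\[
q(n)=\E\prod_f e^{-\lambda_fd_f}\frac{(\lambda_fd_f)^{n_f}}{n_f!},\qquad
x_f(n)=\lambda_f\frac{q(n-\1_f)}{q(n)},
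\]
with $q=0$ outside $\mathbb Z_+^\F$. Then $Ax(n)\le A\lambda+K\1$ for all $n$. The allocation $x$ is insensitive. Under the load $\lambda$, its stationary law is $q$, and $\E n_f=\lambda_f\E d_f$.
\end{lemma}

\begin{proof}
Write $q(n)=\E\psi_n(d)$, so that $\partial_f\psi_n=\lambda_f(\psi_{n-\1_f}-\psi_n)$. For a row $v$, regularity gives $\E\psi_n(d+tv)\le e^{Kt}q(n)$. Differentiating at $t=0$,
\[
\sum_fv_f\lambda_f\big(q(n-\1_f)-q(n)\big)\le Kq(n).
\]
This is the first claim. For the rest, take $\Phi(n)=q(n)\prod_f\lambda_f^{-n_f}$.
\end{proof}

For example, let $p$ have independent exponential coordinates of mean $1/K$. Then
\begin{equation}\label{eq:sfa}
d=A^\top p\ \text{ is $K$-regular along every row of $A$, and }\ \E d_f=K^{-1}\textstyle\sum_\ell A_{\ell f}.
\end{equation}
This gives the additive benchmark.

\subsection{Control: Scheduling}

A standard emulation argument transfers flow-level policies to the joint model.

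\begin{lemma}\label{lem:sched}
Every flow-level policy can be realized in the joint model so that all packet queues are bounded by a constant, and $\mathsf c(t)$ exceeds the amount of undrained data by at most a constant. Both constants depend only on the network structure.
\end{lemma}

\begin{proof}
Let $y(t)=\int_0^tx$. Inject a packet of type $f$ whenever $y_f$ reaches a new integer. At each integer time $t\geq1$, write $\Xi(y(t)-y(t-1))$ as a convex combination of schedules, and add the coefficients to credits held by the schedules. Use a schedule of largest credit, and subtract one from its credit. The credits then sum to zero and are at least $-1$, so they are bounded.

The cumulative service offered to queue $e$ is therefore within a constant of $(\Xi y)_e$. If the same holds for its cumulative arrivals, then Lindley's formula bounds its length, and the same holds for its departures. Induction along the acyclic routing completes the proof.
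\end{proof}

\section{Regular Laws}\label{sec:regular}

\subsection{Formal Statement}

The mean in \eqref{eq:sfa} is the $\ell_1$-norm of a column. The following theorem replaces it, in effect, by the $\ell_2$-norm.

\begin{theorem}\label{thm:core}
There are universal constants $H_0\geq1$ and $C$ with the following property. Let $H\ge H_0$ and $1\le M\le e^H$. Let $U$ be a matrix without zero rows such that, for all $\ell$ and $f$,
\[
0\le U_{\ell f}\le H^{-1/2},\qquad \sum_{\ell'}U_{\ell' f}^2\le1,\qquad \sum_{f'}U_{\ell f'}^2\le M.
\]
Then there is a random vector $X>0$ whose law is $2$-regular along every row of $U$, and
\[
\E X_f\le C\sqrt{\log 2M}+H^{-2}\sum_\ell U_{\ell f}\qquad\text{for all }f.
\]
\end{theorem}

The proof first constructs a law that is nearly non-negative and nearly regular, and then repairs it.

\begin{definition}[\textbf{Score and Defect}]
An integrable random variable $Z$ is a score of the random vector $Y$ along $v$ if $\E\,\partial_v\varphi(Y)=-\E[Z\varphi(Y)]$ for all smooth, compactly supported $\varphi$. Equivalently, for all bounded Borel $\varphi$ and all $t$,
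\begin{equation}\label{eq:score}
\E\varphi(Y+tv)-\E\varphi(Y)=-\int_0^t\E[Z\varphi(Y+uv)]\,du.
\end{equation}
The defect of a probability density $\pi$ along $v$ is
\[
\dfc_v(\pi)=\sup_{t>0}\frac1t\int\big(e^{-2t}\pi(x-tv)-\pi(x)\big)^+dx.
\]
\end{definition}

The defect vanishes exactly when $\pi$ is $2$-regular along $v$. If $Y$ has density $\pi$ and score $Z$, then $\partial_v\pi=\E[Z\mid Y=\cdot\,]\,\pi$. Since $\pi(x)-e^{-2t}\pi(x-tv)=\int_0^te^{-2u}(\partial_v\pi+2\pi)(x-uv)\,du$, we obtain
\begin{equation}\label{eq:defect}
\dfc_v(\pi)\le\E(|Z|-2)^+.
\end{equation}

\begin{lemma}\label{lem:approx}
Under the hypotheses of Theorem~\ref{thm:core}, there is a random vector $Y$ such that
\[
\E Y_f^+\le C\sqrt{\log2M},\qquad \PR(Y_f<-2)\le(MH)^{-10}\qquad\text{for all }f,
\]
and which has, along each row of $U$, a score $Z$ with $\E(|Z|-2)^+\le H^{-5}$.
\end{lemma}

\begin{lemma}\label{lem:repair}
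Let $U$ be a non-negative matrix without zero rows. Let $\pi$ be a probability density on $\R_+^\F$ with finite mean and with defect at most $\delta$ along each row. Then there is a probability density on $\R_+^\F$ that is $2$-regular along each row, and whose mean in coordinate $f$ exceeds that of $\pi$ by at most $\sqrt\delta\sum_\ell U_{\ell f}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:core}}

Take $Y$ from Lemma~\ref{lem:approx}. Let $\theta$ be independent of $Y$ and its scores, with independent coordinates of density $2\sin^2(\pi t)$ on $[-3,-2]$. The logarithmic derivative $\psi$ of this density satisfies $\E\psi(\theta_f)=0$ and $\E\psi(\theta_f)^2=4\pi^2$. Set $Y'=\max(Y,\theta)$, coordinate by coordinate.

Fix a row $v$, with score $Z$. Shifting both $Y$ and $\theta$ by $tv$ shifts $Y'$ by $tv$. By \eqref{eq:score}, $Z+\sum_fv_f\psi(\theta_f)$ is therefore a score of $Y'$. When $Y_f\ge-2$, the vector $Y'$ does not depend on $\theta_f$. Hence
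\[
Z'=Z+\sum_fv_f\psi(\theta_f)\,\mathbb I\{Y_f<-2\}
\]
is also a score of $Y'$. The terms of the sum are orthogonal, so its second moment is at most $4\pi^2M(MH)^{-10}$. Thus $\E(|Z'|-2)^+\le(1+2\pi)H^{-5}\le H^{-4}$.

Add to $Y'$ an independent vector uniform on $[3,4]^\F$. The result is non-negative, has a density, and has the same scores. By \eqref{eq:defect}, its defects are at most $H^{-4}$. Lemma~\ref{lem:repair} gives the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}

We begin in one dimension. For an integer $k\ge2$, let
\[
\Lambda_k(t)=\tfrac12k^{-2}e^{-|t|/k^2},\qquad \mu_k=(1-e^{-k})\delta_0+e^{-k}\Lambda_k(t)\,dt.
\]
A variable with law $\mu_k$ is almost always zero, and has variance $2k^4e^{-k}$. Nevertheless, two such perturbations control a factor $g$ placed between them. Only the curvature of $\log g$ matters, and its slope may be arbitrarily large.

\begin{lemma}\label{lem:1d}
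Let $1\le K\le2$ and $r>0$. Let $F=G*\mu_k$, where $G$ is positive, integrable and locally Lipschitz, and suppose that $|F'|\le KF$ a.e.\ on $[-r-1,r+1]$. Let $g$ be positive, bounded and smooth, with $(\log g)''\ge-k^{-8}$ on $[-r-2k^6,r+2k^6]$. Then $\tilde F=(Fg)*\mu_{k+1}$ satisfies $|\tilde F'|\le(K+10k^{-2})\tilde F$ a.e.\ on $[-r,r]$.
\end{lemma}

\begin{proof}
Put $\kappa=k^{-2}$ and fix $|t|\le r$. The function $\log(G*\Lambda_k)$ is $\kappa$-Lipschitz, and $\int_t^{t+1}G\le(2e/\kappa)(G*\Lambda_k)(t)$. Therefore
\[
e^{-2}F(t)\le\int_t^{t+1}F\le\frac{2e}\kappa(G*\Lambda_k)(t).
\]
Since $F\ge e^{-k}G*\Lambda_k$, it follows that
\begin{equation}\label{eq:harnack}
F(t+w)\ge\frac{\kappa e^{-k}}{41}\,e^{-\kappa|w|}F(t)\qquad\text{for all }w.
\end{equation}

Write $\tilde F=(1-e^{-k-1})Fg+V$, where $V=e^{-k-1}(Fg)*\Lambda_{k+1}$ satisfies $|V'|\le\kappa V$. Let $\sigma=(\log g)'(t)$. If $|\sigma|\le10\kappa$, the claim at $t$ is immediate.

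Suppose that $|\sigma|>10\kappa$. If $w$ has the sign of $\sigma$ and $k^6\le|w|\le2k^6$, then $g(t+w)\ge g(t)e^{(|\sigma|-\kappa)|w|}$. Integrating over these $w$ and using \eqref{eq:harnack},
\[
V(t)\ge\frac{e^{-2k-1}}{82k^2(k+1)^2}\,e^{(|\sigma|-3\kappa)k^6}F(t)g(t)\ge2|\sigma|F(t)g(t).
\]
The last step uses $(|\sigma|-3\kappa)k^6\ge2k^4+|\sigma|k^6/2$. Hence, at $t$,
\[
|\tilde F'|\le K(1-e^{-k-1})Fg+(\tfrac12+\kappa)V\le K\tilde F.\qedhere
\]
\end{proof}

We now prove Lemma~\ref{lem:approx}. A standard Laplace variable has density $\frac12e^{-|t|}$. Let $\xi$ be a vector of independent standard Laplace variables, indexed by the rows of $U$.

If $M\ge H^{1/10}$, take $Y=C\sqrt{\log2M}\,\1+U^\top\xi$. Its score along row $\ell$ is $-\sgn\xi_\ell$. The tail bound follows from Lemma~\ref{lem:std}(i), because $\log2M\le2H$ and $MH\le M^{11}$.

From now on, assume that $M<H^{1/10}$. Let
\[
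k_0=\lceil C_1\log2M\rceil,\qquad m=k_0+\lceil20\log H\rceil.
\]
We choose $C_1$ and $C_2$ large, and then $H_0$ large. For $k_0\le k\le m$, we use repeatedly that $k$ is large, that $M\le e^{k/C_1}$, and that $k=O(\log H)$.

\medskip\noindent\emph{Step 1: the construction.}
Let $P$ be the orthogonal projection onto the eigenvectors of $U^\top U$ with eigenvalue above $H^{1/2}$, and let $Q=(I-P)U^\top$. Then $P\preceq H^{-1/2}U^\top U$ and $QQ^\top\preceq U^\top U$. Consequently,
\begin{equation}\label{eq:PQ}
P_{ff}\le H^{-1/2},\qquad \|Q\|\le H^{1/4},\qquad \sum_\ell Q_{f\ell}^2\le1,\qquad |Q_{f\ell}|\le H^{-1/2}+\sqrt{MP_{ff}}\le2H^{-1/5}.
\end{equation}

Take the following vectors, independent of one another and of $\xi$, each with independent coordinates:
\begin{itemize}
\item $\eta^k$, for $k_0\le k\le m+1$, indexed by rows, with law $\mu_k$;
\item $\gamma^k$, for $k_0\le k\le m$, indexed by $\F$, standard Gaussian;
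\item $\theta^k$, for $k_0\le k\le m$, indexed by $\F$, with the logistic distribution function
\[
\Sigma_k(t)=\big(1+e^{-k^3(t-a_k)}\big)^{-1},\qquad a_k=-\textstyle\sum_{j=k_0}^kj^{-2}\ge-1.
\]
\end{itemize}
Replace $\eta^{k_0}$ by $\eta^{k_0}+\xi$. Set $a_{k_0-1}=0$, $u^{k_0-1}=0$ and $x^{k_0-1}=\theta^{k_0-1}=C_2\sqrt{k_0}\,\1$. For $k_0\le k\le m$, define
\begin{align*}
u^k&=(I-P)(u^{k-1}+U^\top\eta^k)+H^{1/8}P\gamma^k,\\
x^k&=\max\big(x^{k-1}+u^k-u^{k-1},\ \theta^k\big),
\end{align*}
and let $Y=x^m+U^\top\eta^{m+1}$. Each round thus perturbs the vector along the rows of $U$, and then raises it to a random floor. The projection prevents many coordinates from approaching the floor together.

With $\gamma^{k_0-1}=0$, we have
\begin{equation}\label{eq:du}
u^k-u^{k-1}=Q\eta^k+H^{1/8}P(\gamma^k-\gamma^{k-1}).
\end{equation}
By \eqref{eq:PQ}, a coordinate of the second term has variance at most $2H^{-1/4}$. A coordinate of the first has variance at most $2k^4e^{-k}$, plus $2$ when $k=k_0$. Coordinate by coordinate, $(x^k)^+\le(x^{k-1})^++|u^k-u^{k-1}|+(\theta^k)^+$, and $\E(\theta_f^k)^+\le k^{-3}$. Summing over $k$ gives $\E Y_f^+\le C_2\sqrt{k_0}+C$. Moreover, $x^m\ge\theta^m$, so Chebyshev's inequality gives
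\[
\PR(Y_f<-2)\le e^{-m^3/2}+8(m+1)^4e^{-m-1}\le(MH)^{-10}.
\]
It remains to find the scores. Fix a row $v$ of $U$, with index $\ell$, and let $T_k=\sum_{j=k_0}^k\eta^j_\ell$.

\medskip\noindent\emph{Step 2: few coordinates are near the floor.}
Let $\zeta^k=\theta^{k-1}-a_{k-1}\1+u^k-u^{k-1}$. Since $x^{k-1}\ge\theta^{k-1}$,
\begin{equation}\label{eq:floor}
x_f^k-a_k\ge k^{-2}+\zeta_f^k.
\end{equation}
We claim that $\PR(\zeta_f^k<-k^{-2}/4)\le e^{-k/20}+H^{-1}$. For $k>k_0$, compare each of the logistic term and the two terms of \eqref{eq:du} with $-k^{-2}/12$. The three probabilities are at most $2e^{-k/12}$, $288k^8e^{-k}$ and $H^{-1}$. For $k=k_0$, the logistic term is replaced by $C_2\sqrt{k_0}+(Q\xi)_f$. By \eqref{eq:PQ} and Lemma~\ref{lem:std}(i), this is negative with probability at most $e^{-k_0}$. The claim follows.

Let $\chi_k$ equal $1$ below $-k^{-2}/2$, equal $0$ above $-k^{-2}/4$, and be linear in between. Put $\Theta_k=\sum_fv_f^2\chi_k(\zeta_f^k)$. Then
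\[
\E\Theta_k\le M(e^{-k/20}+H^{-1})\le\tfrac12k^{-15}.
\]
If $\xi'$ is standard Laplace, then $k^2\sgn(\xi')(|\xi'|-k)^+$ has law $\mu_k$. So $\Theta_k$ is a function of independent standard Laplace, logistic and Gaussian variables. By \eqref{eq:PQ} and \eqref{eq:du}, its Lipschitz constant is at most
\[
Ck^4H^{1/4}\Big(\sum_fv_f^4\Big)^{1/2}\le Ck^4H^{1/4}\sqrt{M/H}\le Ck^4H^{-1/5}.
\]
Lemma~\ref{lem:std}(ii) gives $\PR(\Theta_k>k^{-15})\le C\exp(-cH^{1/5}/k^{19})$.

Set $r=H^{1/10}$. Let $\mathcal G$ be the event that $\Theta_k\le k^{-15}$ for all $k\le m$ and $|T_k|\le r$ for all $k\le m+1$. The second condition fails with probability at most $(m+2)\exp(-r/(m+2)^3)$. Hence
\begin{equation}\label{eq:good}
\PR(\mathcal G^c)\le H^{-12}.
\end{equation}

\medskip\noindent\emph{Step 3: reduction to one dimension.}
Introduce the corrections
\[
w^k=u^k-u^{k-1}-U^\top\eta^k,\qquad z^k=x^k-x^{k-1}-(u^k-u^{k-1}).
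\]
Generate the variables in the order $\eta^k,w^k,z^k$, for increasing $k$. Given the preceding variables, $w^k$ has density proportional to $\exp(-\frac12H^{-1/4}|Pu^k|^2)$ on the range of $P$, with a fixed normalizing constant. Next, the coordinates $z_f^k\geq0$ are conditionally independent. With respect to $\delta_0$ plus Lebesgue measure, $z_f^k$ has density $\Sigma_k(x_f^k)$ if $z^k_f=0$, and $\Sigma_k'(x_f^k)$ if $z^k_f>0$.

Let $\omega$ consist of all $w^k$, all $z^k$, and all $\eta^k_{\ell'}$ with $\ell'\ne\ell$. Each of $u^k-T_kv$, $x^k-T_kv$ and $Y-T_{m+1}v$ is a function of $\omega$. Therefore, given $\omega$, the law of $(\eta_\ell^k)_k$ is its original product law, reweighted by $\prod_{k=k_0}^mg_k(T_k)$, where
\[
g_k(T_k)=\exp\big(-\tfrac12H^{-1/4}|Pu^k|^2\big)\prod_{f:\,z_f^k=0}\Sigma_k(x_f^k)\prod_{f:\,z_f^k>0}\Sigma_k'(x_f^k).
\]
The functions $g_k$ depend only on $\omega$, and are positive, bounded and smooth. It follows that the conditional density of $T_{m+1}$ is proportional to $F_{m+1}$, where
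\[
F_{k_0}=\tfrac12e^{-|\cdot|}*\mu_{k_0},\qquad F_{k+1}=(F_kg_k)*\mu_{k+1}.
\]

Shifting $\eta_\ell^{k_0}$ with $\omega$ fixed shifts every $T_k$ by the same amount. So
\[
Z_0=(\log F_{k_0})'(T_{k_0})+\sum_{k=k_0}^m(\log g_k)'(T_k)
\]
is a score of $(\omega,T_{m+1})$ along its last coordinate. The first term is bounded by one. Each $(\log g_k)'(T_k)$ is the sum of $-H^{-1/8}v^\top P\gamma^k$ and of terms bounded by $k^3v_f$, one for each $f$. These terms are independent and centered given $x^{k-1}$, $u^{k-1}$ and $u^k$, because $\Sigma_k'(y)+\int_y^\infty\Sigma_k''=0$ for every $y$. Thus $\|Z_0\|_{L^2}\le1+2m^4\sqrt M\le H$. Consequently,
\begin{equation}\label{eq:Z}
Z=\E[Z_0\mid\omega,T_{m+1}]=(\log F_{m+1})'(T_{m+1})
\end{equation}
is a score of $Y$ along $v$, and $\|Z\|_{L^2}\le H$.

\medskip\noindent\emph{Step 4: the score is bounded on $\mathcal G$.}
Both $(\log\Sigma_k)''(t)$ and $(\log\Sigma_k')''(t)$ are at least $-2k^6\min\{1,e^{-k^3(t-a_k)}\}$. Suppose that $\mathcal G$ occurs. Replacing $T_k$ by any point of $[-3r,3r]$ changes each coordinate of $x^k$ by at most $4rH^{-1/2}\le k^{-2}/4$. By \eqref{eq:floor}, a coordinate with $\zeta_f^k\ge-k^{-2}/2$ then stays at least $k^{-2}/4$ above $a_k$. The other coordinates have total weight $\sum v_f^2\le\Theta_k$. Hence, on $[-3r,3r]$,
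\[
(\log g_k)''\ge-MH^{-1/4}-2k^6\big(k^{-15}+Me^{-k/4}\big)\ge-k^{-8}.
\]
Now $|F_{k_0}'|\le F_{k_0}$ a.e., and $r+m+2m^6\le3r$. By induction, Lemma~\ref{lem:1d} gives
\[
|F_k'(t)|\le\Big(1+10\sum_{j=k_0}^{k-1}j^{-2}\Big)F_k(t)\le2F_k(t)\qquad\text{for a.e. }|t|\le r+m+1-k.
\]
Taking $k=m+1$ in this bound, \eqref{eq:Z} shows that $|Z|\le2$ almost surely on $\mathcal G$. By \eqref{eq:good} and the Cauchy--Schwarz inequality, $\E(|Z|-2)^+\le H\cdot H^{-6}$. \qed

\subsection{Proof of Lemma~\ref{lem:repair}}

We first define an operator $\mathcal T$ on non-negative integrable functions $\phi$ on $\R$. Set $F(e^{-2t})=\int_t^\infty\phi$ and $F(0)=0$. Let $\hat F$ be the least concave majorant of $F$ on $[0,\infty)$, and define $\mathcal T\phi$ by $\int_t^\infty\mathcal T\phi=\hat F(e^{-2t})$.

The function $e^{2t}\mathcal T\phi(t)$ is non-decreasing, and $\mathcal T$ fixes every function that already has this property. It preserves mass, and commutes with translations and with multiplication by positive constants. It also preserves order, since for almost every $u$,
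\[
\hat F'(u)=\inf_{0\le a<u}\ \sup_{b>u}\ \frac{F(b)-F(a)}{b-a}.
\]
It follows that
\begin{equation}\label{eq:CT}
\int(\mathcal T\phi_1-\mathcal T\phi_2)^+\le\int\big(\mathcal T\max(\phi_1,\phi_2)-\mathcal T\phi_2\big)=\int(\phi_1-\phi_2)^+.
\end{equation}

For a row $v$, let $\mathcal T_v\pi$ be obtained by applying $\mathcal T$ on each line $t\mapsto x+tv$. It is $2$-regular along $v$. It is supported on $\R_+^\F$, because $\hat F\ge F$ means that mass moves only in the direction $v\ge0$. By \eqref{eq:CT} and the commutation properties, $\dfc_{v'}(\mathcal T_v\pi)\le\dfc_{v'}(\pi)$ for every $v'$. We may thus treat the rows one after another. It suffices to show that one step moves the mean by $\beta v$, with $0\le\beta\le\sqrt\delta$.

Let $\phi$ be the restriction of $\pi$ to a line, and put
\[
\delta_\phi=\liminf_{j\to\infty}\ j\int\big(e^{-2/j}\phi(t-1/j)-\phi(t)\big)^+dt.
\]
By Fatou's lemma, the integral of $\delta_\phi$ over the lines is at most $\delta$. Passing to a vague limit of the integrands gives a measure $\mu\geq0$, of mass at most $\delta_\phi$, with $\phi'+2\phi+\mu\ge0$ as distributions. Then $\bar\phi=\phi+\mu*(e^{-2t}\mathbb I\{t>0\})$ is fixed by $\mathcal T$, so $\mathcal T\phi\le\bar\phi$. Therefore
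\begin{equation}\label{eq:moved}
\int(\mathcal T_v\pi-\pi)^+\le\delta/2.
\end{equation}

The first moment on a line increases by $\int R$, where $R(t)=\int_t^\infty(\mathcal T\phi-\phi)\ge0$. Consider a component $I=(a,b)$ of $\{R>0\}$. Here $a$ is finite, since $\phi$ is supported on a half-line. On $I$, the function $\mathcal T\phi$ is proportional to $e^{-2t}$. With $m_I=\int_I\mathcal T\phi$ and $\tau_I=\int_I(\mathcal T\phi-\phi)^+$, we get
\[
R(t)\le\min\{\tau_I,\ m_Ie^{-2(t-a)}\}\le\sqrt{\tau_Im_I}\,e^{-(t-a)}\qquad(t\in I).
\]
Integrate in $t$, sum over components, and integrate over lines. The Cauchy--Schwarz inequality and \eqref{eq:moved} give $\beta\le\sqrt\delta$. \qed

\section{Insensitive Allocations}\label{sec:ins}

This section concerns the flow-level model of a wired network. For integers $\Delta\ge H\ge1$, write
\[
\mathsf D(H,\Delta)=\min\Big\{H,\ \sqrt{H\log(2\Delta/H)}\Big\}.
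\]

\begin{theorem}\label{thm:ins}
Suppose that each route has at most $H$ links, each link carries at most $\Delta$ flow types, and $B\rho\le(1-\eps)\1$ for some $\eps\in(0,1)$. Then there is a feasible insensitive allocation, depending on $\rho$ and $\eps$, under which every flow type has slowdown at most $C\,\mathsf D(H,\Delta)/\eps$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:alloc} with $A=B$, $\lambda=\rho$ and $K=\eps$. The law \eqref{eq:sfa} gives slowdown at most $H/\eps$. This suffices if $H<H_0$ or if the minimum defining $\mathsf D$ equals $H$. Otherwise $\Delta/H\le e^H$, and Theorem~\ref{thm:core} applies to $U=B/\sqrt H$ with $M=\Delta/H$. The vector $d=2\sqrt H\,X/\eps$ is $\eps$-regular along the rows of $B$ and has the required mean.
\end{proof}

\begin{theorem}\label{thm:inslow}
For all $\Delta\ge H\ge1$, there are a wired network, with at most $H$ links per route and at most $\Delta$ types per link, and a vector $\rho$ with equal coordinates and $B\rho=\1$, such that the following holds. For any choice of feasible insensitive allocations at the loads $(1-\eps)\rho$, the average slowdown $\bar d_\eps$ over flow types satisfies
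\[
\liminf_{\eps\to0}\eps\bar d_\eps\ge c\,\mathsf D(H,\Delta).
\]
\end{theorem}

\begin{proof}
Let $k=\min\{H,\lfloor\log_2(2\Delta/H)\rfloor\}$, and let $N$ be the largest power of two not exceeding $H/k$. Let $\mathsf H$ be an $N\times N$ Hadamard matrix. The links are the pairs $(i,j)\in[N]\times[k]$. The types are the pairs $(t,\sigma)\in[N]\times\{\pm1\}^k$. Type $(t,\sigma)$ uses link $(i,j)$ if $\mathsf H_{ti}\sigma_j=1$. A type with an empty route is kept only as a coordinate, with flow count zero. Each link carries $N2^{k-1}\le\Delta$ types, and we set $\rho_f=1/(N2^{k-1})$. For any vector $p$ indexed by links,
\begin{equation}\label{eq:Bp}
(B^\top p)_{(t,\sigma)}=\tfrac12\1^\top p+\tfrac12\sum_j\sigma_jy_{tj},\qquad y_{tj}=\sum_i\mathsf H_{ti}\,p_{ij}.
\end{equation}
In particular, $B^\top$ is injective.

Take a sequence along which $\eps\bar d_\eps$ tends to its lower limit, which we may assume finite. Along a subsequence, the stationary vector $d^\eps=(\eps n_f/\rho_f)_f$ converges in law to an integrable vector $d\ge0$. By Fatou's lemma, it suffices to bound below the average $\bar d$ of the means $\E d_f$.

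If $q$ is the stationary law, the capacity constraint at link $\ell$ reads $(1-\eps)\sum_fB_{\ell f}\rho_f\,q(n-\1_f)\le q(n)$. Thus, for smooth, compactly supported $\varphi\ge0$,
\[
(1-\eps)\sum_fB_{\ell f}\rho_f\,\E\varphi\big(d^\eps+\eps\1_f/\rho_f\big)\le\E\varphi(d^\eps).
\]
Expanding to first order in $\eps$ gives $\E\,\partial_v\varphi(d)\le\E\varphi(d)$, where $v$ is row $\ell$ of $B$. Applied to the translates of $\varphi$, this shows that $d$ is $1$-regular along every row.

Write $d=d^\perp+B^\top p$, with $d^\perp$ orthogonal to the rows of $B$. Number the links, and let $z=(d^\perp,p_1,\dots,p_{\ell-1})$. For a Borel set $E$, regularity gives
\[
\PR\big((z,p_\ell)\in E\big)\le\int_0^\infty\PR\big((z,p_\ell-u)\in E\big)\,du.
\]
So $p_\ell$ has a conditional density at most one given $z$. Hence, given $d^\perp$, the vector $p$ has density at most one, and $y$ has density at most $N^{-Nk/2}$.

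Order the pairs $(t,j)$ lexicographically. Let $m_{tj}$ be a conditional median of $y_{tj}$ given $d^\perp$ and the earlier coordinates of $y$, and let $\beta_{tj}=\E|y_{tj}-m_{tj}|$. The product $\prod_{t,j}(2\beta_{tj})^{-1}e^{-|y_{tj}-m_{tj}|/\beta_{tj}}$ is a probability density in $y$. Its ratio to the true conditional density has mean at most one. Jensen's inequality for the logarithm of this ratio gives $\sum_{t,j}\log(2e\beta_{tj})\ge\frac12Nk\log N$. The average of the $\beta_{tj}$ is therefore at least $\sqrt N/(2e)$.

Finally, put $\sigma_j^t=-\sgn(y_{tj}-m_{tj})$. Each sign is fair given its past. So $\sigma^t$ is uniform and independent of $d^\perp$, and $\E[\sigma_j^ty_{tj}]=-\beta_{tj}$. By \eqref{eq:Bp},
\[
0\le\frac1N\sum_t\E\,d_{(t,\sigma^t)}=\bar d-\frac1{2N}\sum_{t,j}\beta_{tj}.
\]
Thus $\bar d\ge k\sqrt N/(4e)\ge c\,\mathsf D(H,\Delta)$.
\end{proof}

\section{Critical Loading}\label{sec:critical}

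Theorem~\ref{thm:inslow} shows that insensitive allocations can deteriorate as the number of routes grows. We now return to the joint model, and show that general policies need not.

Fix a network, size distributions with finite variance, and a vector $\rho>0$ with $B\rho\le\1$. Suppose that equality holds for $L\ge1$ resources, which we call \emph{critical}. Scale the arrival rates so that the load is $(1-\eps)\rho$. Let $b$ be the largest entry in a critical row of $B$, and set
\[
s=\max_f\frac{\E S_f^2}{\E S_f},\qquad \bar\rho=\1^\top\rho,\qquad H=\frac L{b\bar\rho}.
\]
In a wired network, $b=1$ and $H$ is the load-weighted average number of critical links on a route.

\begin{theorem}\label{thm:upper}
There are non-anticipating policies, which know the traffic statistics and see the size of each flow on arrival, whose costs $J_\eps$ satisfy
\[
\limsup_{\eps\to0}\ \eps J_\eps/\bar\rho\le C\,s\,b\sqrt H.
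\]
Under these policies, all packet queues are bounded by a constant that depends only on the network structure.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every power of two $H\ge2$, there are a wired network with $H$ links on each route and $H$ types on each link, and a vector $\rho$ with $B\rho=\1$, such that the following holds. If all types have the same size distribution, with finite variance, then all policies, including those that know the future, satisfy
\[
\liminf_{\eps\to0}\ \eps J_\eps/\bar\rho\ge c\,s\sqrt H.
\]
\end{theorem}

In particular, take flows of one packet on the network of Theorem~\ref{thm:inslow} with $\Delta=H2^H$. In heavy traffic, every insensitive allocation has mean delay at least of order $H/\eps$, while Theorem~\ref{thm:upper} gives $O(\sqrt H/\eps)$. So insensitivity can cost a factor of order at least $\sqrt H$.

\subsection{Proof of Theorem~\ref{thm:upper}}

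We construct a virtual network with $O(L)$ flow types, whose arrivals are at least as variable as the real ones. The real network then follows a conditional expectation of the virtual one.

\medskip\noindent\emph{Step 1: the virtual network.}
Let $A$ consist of the critical rows of $B$, divided by $b$. Its entries lie in $[0,1]$, and $A\rho=\1/b$. Let $A_f$ be its $f$th column, and $h_f=\1^\top A_f$. Apply Lemma~\ref{lem:std}(vi) to the block diagonal matrices $s\rho_f\diag(A_fA_f^\top,1,h_f)$, over the types with $h_f>0$. This gives a vector $\lambda\ge0$, supported on a set $\F'$ of at most $CL$ such types, with
\begin{gather}
A\diag(\lambda)A^\top\succeq A\diag(s\rho)A^\top,\label{eq:dom}\\
\sum_fA_{\ell f}^2\lambda_f\le\frac{2s}b\ \text{ for all }\ell,\qquad \sum_f\lambda_f\le2s\bar\rho,\qquad \sum_f\lambda_fh_f\le\frac{2sL}b.\label{eq:sparse}
\end{gather}

Set $K=\eps/(2b)$. Suppose first that $H\ge H_0$. For $f\in\F'$, let
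\[
D_f=\Big(H+h_f+\frac{2s}{b\lambda_f}\Big)^{1/2},\qquad U_{\ell f}=A_{\ell f}/D_f.
\]
By \eqref{eq:dom} and \eqref{eq:sparse}, Theorem~\ref{thm:core} applies with $M=1$. The vector $d$ with $d_f=2D_fX_f/K$ is $K$-regular along the rows of $A$, restricted to $\F'$. By the Cauchy--Schwarz inequality, $\sum_f\lambda_fD_f\le Cs\bar\rho\sqrt H$. Therefore
\begin{equation}\label{eq:virt}
\sum_f\lambda_f\E d_f\le\frac{4b}\eps\sum_f\lambda_f\big(CD_f+H^{-2}h_f\big)\le\frac{Csb\bar\rho\sqrt H}\eps.
\end{equation}
If $H<H_0$, use \eqref{eq:sfa}. The left side is then at most $4sL/\eps=4sb\bar\rho H/\eps$, so the final bound in \eqref{eq:virt} still holds.

Let $x(n)$ be given by Lemma~\ref{lem:alloc}. Let $N(\cdot)$ be the stationary Markov chain with birth rates $\lambda_f$ and death rates $x_f(n)$, extended by zero outside $\F'$. It is reversible with constant birth rates. Its deaths therefore form independent Poisson processes of rates $\lambda_f$.

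\medskip\noindent\emph{Step 2: coupling.}
Divide time into frames of length $\tau=\lceil\eps^{-2/3}\rceil$. In the rest of this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$ for the fixed network. Let $a_j$ be the vector of real packet arrivals in frame $j$. Let $a_j'$ and $e_j$ count the virtual births and deaths in that frame, and let $N_j=N(j\tau)$.

The central limit theorem, with convergence of second moments, gives couplings
\[
a_j=(1-\eps)\tau\rho+\gamma_j+\eta_j,\qquad a_j'=\tau\lambda+\gamma_j'+\eta_j'.
\]
Here $\gamma_j$ and $\gamma_j'$ are centered Gaussian vectors with covariances $\tau\diag(\rho_f\E S_f^2/\E S_f)$ and $\tau\diag(\lambda)$. The errors $\eta_j$ and $\eta_j'$ are centered, with second moments $o(\tau)$. By \eqref{eq:dom}, we may couple the Gaussian vectors so that $A\gamma_j'-A\gamma_j$ is centered and independent of $\gamma_j$.

Join these couplings as a Markov chain $a_j\to\gamma_j\to\gamma_j'\to a_j'$, independently over frames. Place the virtual births uniformly within each frame. Take $N(0)$ and the clocks driving the virtual deaths to be independent of all this.

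Let $\mathcal H$ be the $\sigma$-field generated by all pairs $(a_j,\gamma_j)$, and define
\[
\sigma_j'=(1-\eps/2)\tau\rho+\gamma_j-\gamma_j'+e_j-\tau\lambda,\qquad \sigma_j=\E[\sigma_j'\mid\mathcal H].
\]
The vector $\sigma_j$ depends only on the first $j$ pairs. A controller that observes $a_j$ and samples $\gamma_j$ can therefore compute it at the end of frame $j$.

Given the births and $\mathcal H$, virtual deaths still have intensity $x(N(t))$. So Lemma~\ref{lem:alloc} gives $A\,\E[e_j\mid\mathcal H]\le\tau(A\lambda+K\1)$. Also $\E[A\gamma_j'\mid\mathcal H]=A\gamma_j$. Consequently,
\begin{equation}\label{eq:feas}
A\sigma_j\le\frac\tau b\1,\qquad a_j-\sigma_j'=N_j-N_{j-1}+\eta_j-\eta_j'-\tfrac12\eps\tau\rho.
\end{equation}

\medskip\noindent\emph{Step 3: the policy and its cost.}
There is $r_0>0$ such that every vector within distance $r_0$ of $\rho$ that satisfies the critical constraints lies in $\Cs$. If $|\sigma_j-\tau\rho|\le r_0\tau$, then during frame $j+1$ we offer the rates $\sigma_j/\tau$ to the data that arrived in the first $j$ frames. These rates are feasible by \eqref{eq:feas}. Otherwise, we offer nothing. In each coordinate, the offered service is at least $\sigma_j-\varphi(\sigma_j)$, where
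\[
\varphi(\sigma)=r_1\tau^{-3}|\sigma-\tau\rho|^4
\]
and $r_1$ depends only on $r_0$ and $\rho$.

Let $m_{jf}$ be the type $f$ data from the first $j$ frames that remains after frame $j+1$. By Lindley's formula,
\[
m_{jf}\le\max_{0\le i\le j}\ \sum_{k=i+1}^j\big(a_{kf}-\sigma_{kf}+\varphi(\sigma_k)\big).
\]
The right side is convex in $(\sigma_k)$. Conditional Jensen's inequality, \eqref{eq:feas} and $N_i\ge0$ give
\begin{equation}\label{eq:lind}
\E m_{jf}\le\lambda_f\E d_f+\E\max_{0\le i\le j}\ \sum_{k=i+1}^j\Big(\eta_{kf}-\eta_{kf}'+\varphi(\sigma_k')-\tfrac12\eps\tau\rho_f\Big),
\end{equation}
where the first term is zero for $f\notin\F'$. Moreover,
\[
\varphi(\sigma_k')\le8r_1\tau^{-3}\big|\gamma_k-\gamma_k'-\tfrac12\eps\tau\rho\big|^4+8r_1\tau^{-3}|e_k-\tau\lambda|^4.
\]
Each of these two terms is an i.i.d.\ sequence, with mean $O(1/\tau)=o(\eps\tau)$ and variance $O(\tau^{-2})$. The sequence $\eta_{kf}-\eta_{kf}'$ is i.i.d.\ and centered, with variance $o(\tau)$. Divide the negative drift equally among the three sequences. By Lemma~\ref{lem:std}(iii), the last term of \eqref{eq:lind} is $o(1/\eps)$, uniformly in $j$.

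At any time in frame $j+2$, the mean amount of undrained data is at most $\sum_f\E m_{jf}+O(\tau)$. The theorem follows from \eqref{eq:virt} and Lemma~\ref{lem:sched}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $H=2^m$. Index both links and types by the $L=2H-1$ non-zero vectors of $\mathbb F_2^{m+1}$. Type $f$ uses the links $\ell$ with $\langle\ell,f\rangle=1$, in any fixed order. Set $\rho_f=1/H$, so that $\bar\rho=L/H$. We have $BB^\top=\frac H2(I+\1\1^\top)$, and hence $|\det B|\ge(H/2)^{L/2}$.

For $0\le j\le m$, cut each route into $2^j$ consecutive segments of equal length. Let $\mathcal K$ be the set of $\xi\in[-1,1]^L$ such that
\[
\Big|\sum_{\ell\in I}\xi_\ell\Big|\le(j+2)\sqrt{H2^{-j}}\qquad\text{for every $j$ and every segment $I$ of level $j$}.
\]
Let $g$ be a standard Gaussian vector. By Lemma~\ref{lem:std}(iv),
\[
\PR(g\in\mathcal K)^{1/L}\ge\PR(|g_1|\le1)\prod_{j\ge0}\PR(|g_1|\le j+2)^{2^j}\ge0.6.
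\]
Since the Gaussian density is at most $(2\pi)^{-L/2}$, the set $\mathcal K$ has volume at least one. Define the norm $\|x\|=\max_{\xi\in\mathcal K}\xi^\top x$, which is at most the $\ell_1$-norm. Lemma~\ref{lem:std}(v), applied to $B^\top\mathcal K$, gives
\begin{equation}\label{eq:width}
\E\|Bg\|\ge L\sqrt H/8.
\end{equation}

Let $W_\ell(t)$ be the number of packets in the system that have yet to cross link $\ell$. The remaining route of a packet is a disjoint union of segments, at most one from each level. Since $\sum_j(j+2)2^{-j/2}\le16$, we have $\|W(t)\|\le16\sqrt H\,\mathsf c(t)$.

Consider the $\tau$ slots following time $t$. Let $V_t$ be the vector of work arriving for the links, minus its mean. Let $I_t$ be the vector of their unused slots. Then $V_t=W(t+\tau)-W(t)+\eps\tau\1-I_t$, so
\[
\|V_t\|\le16\sqrt H\big(\mathsf c(t)+\mathsf c(t+\tau)\big)+\eps\tau L+\1^\top I_t.
\]
The law of $V_t$ does not depend on $t$. The mean number of unused slots of a link up to time $T$ is at most $\eps T+\E\mathsf c(T)$. We may assume that $J_\eps$ is finite, so that $\E\mathsf c(T)$ is bounded along some sequence $T\to\infty$. Averaging over $t\leq T-\tau$ along this sequence,
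\begin{equation}\label{eq:avg}
\E\|V_0\|\le32\sqrt H\,J_\eps+2\eps\tau L.
\end{equation}

Take $\tau=\lceil s/(32\eps)^2\rceil$. By the central limit theorem, $\eps V_0$ converges in law to $sBg/(32\sqrt H)$. Fatou's lemma and \eqref{eq:width} give $\liminf\eps\E\|V_0\|\ge sL/256$, while $2\eps^2\tau L\to sL/512$. By \eqref{eq:avg},
\[
\liminf_{\eps\to0}\eps J_\eps\ge\frac{sL}{2^{14}\sqrt H}=2^{-14}\,s\,\bar\rho\sqrt H.
\]
No step required the policy to be non-anticipating. \qed

\section{Discussion and Future Work}\label{sec:disc}

In the worst case over wired networks, the optimal heavy-traffic delay has the order of the geometric mean of the single-link delay and the product-form delay. An insensitive allocation attains this order when the number of routes per link is comparable to the route length. With exponentially many routes, insensitivity can force the product-form order.

Several questions remain. Theorem~\ref{thm:upper} bounds an average over flow types, and its rate of convergence depends on the network. One would like a bound for each type at every load, as in Theorem~\ref{thm:ins}. Our policies are centralized and use the traffic statistics, our constants are large, and we make no claim about computational efficiency. It is natural to ask whether a local rule that does not know the load can attain the square root. A first candidate is the policy of \cite{MS}, with its parameter $\alpha$ chosen as a function of the route length.

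\appendix
\section{Standard Inequalities}

We collect the known results used in the proofs.

\begin{lemma}\label{lem:std}\leavevmode
\begin{enumerate}[(i)]
\item (Bernstein.) If the $\xi_i$ are independent standard Laplace variables, $\sum_i a_i^2\le1$ and $\max_i|a_i|\le a$, then $\PR(\sum_i a_i\xi_i<-t)\le\exp(-c\min\{t^2,t/a\})$ for $t>0$.

\item (Concentration under a Poincar\'e inequality \cite{L}.) Let $\Theta$ be a function of independent standard Gaussian, Laplace and logistic variables, with Euclidean Lipschitz constant $a$. Then $\PR(\Theta-\E\Theta>t)\le Ce^{-ct/a}$ for $t>0$.

\item (Kingman \cite{K}.) A random walk from zero, whose i.i.d.\ steps have mean $-\mu<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\mu)$.

\item (\v Sid\'ak \cite{Si}.) For a centered Gaussian vector $(G_i)$, $\PR(|G_i|\le t_i\text{ for all }i)\ge\prod_i\PR(|G_i|\le t_i)$.

\item (Urysohn; see \cite{P}.) Let $\mathcal K\subset\R^L$ be compact, let $\mathcal B$ be the unit ball, and let $g$ be standard Gaussian. Then
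\[
\E\max_{y\in\mathcal K}g^\top y\ge\E|g|\left(\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal B}\right)^{1/L}\ge\frac{L}{\pi\sqrt e}\,(\operatorname{vol}\mathcal K)^{1/L}.
\]

\item (Sparsification \cite{BSS,CHS}.) Given finitely many positive semidefinite $n\times n$ matrices $M_f$, there are weights $y_f\ge0$, at most $Cn$ of them non-zero, such that $\sum_fM_f\preceq\sum_fy_fM_f\preceq2\sum_fM_f$.
\end{enumerate}
\end{lemma}

\end{document}
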